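# Learning Networks from Stationary Potentials When the Injection Spectrum Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network obeying a linear conservation law, latent injections $X_t$ and observed potentials $Y_t$ in $\mathbb R^p$ satisfy $X_t=L^*Y_t$. Existing guarantees for learning a general Laplacian $L^*$ from potentials assume that the spectral density of $X_t$ is known and that $L^*$ is symmetric and well conditioned. We show that all three assumptions can be dropped when the injections at *adjacent* nodes have different autoregressive filters. The filters are unknown and may repeat at non-adjacent nodes, the injections may have unknown cross-correlations, and the network may be directed and cyclic.

We first determine what the potentials identify in this model. We then recover the edge set exactly from $n\gtrsim d\log(np)/(\beta\gamma)^2$ consecutive samples, where $d$ is the degree, $\beta$ the smallest edge weight and $\gamma$ the smallest difference between adjacent filters. No incoherence condition or bound on $(L^*)^{-1}$ is needed. When the edge flows have bounded variance, linear programming gives the same guarantee without the factor $d$. A lower bound shows that order $\log p/(\beta\gamma)^2$ samples are necessary.

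## 1 Introduction

Power grids, pipe systems and transport networks carry flows that balance at every node. When flows depend linearly on node potentials, this balance reads $X_t=L^*Y_t$. Here $X_t$ collects the injections, $Y_t$ the potentials, and the nonzero off-diagonal entries of the Laplacian $L^*$ are the edges. Often only the potentials can be measured.

Rayas, Cheng, Anguluri, Deka and Dasarathy [1] study how to learn $L^*$ when $X_t$ is wide-sense stationary (WSS). Their estimator receives the spectral density matrix of $X_t$ as an input, and their guarantee of $d^3\log p$ samples requires a symmetric $L^*$ satisfying incoherence and condition number assumptions. The first requirement is the hardest to meet, because it asks for the second-order statistics of a process that is never observed. Remark 3 of [1] explains that neither this requirement nor symmetry can simply be deleted, and the paper leaves non-symmetric Laplacians open.

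In [1], temporal dependence is a cost: it raises the sample size from the $d^2\log p$ of the i.i.d. theory [2]. We show that it can also replace the missing side information.

**Blind structure learning problem:** *Given $Y_1,\dots,Y_n$, with the spectral density of the injections unknown, recover the edges of $L^*$, their directions and their relative weights.*

Our premise is that neighbors have different memories, as a factory and a block of homes on the same feeder might. We call the autoregressive filter of an injection its *color*. Separating signals by color is a classical idea, but three obstacles arise in a large network.

i) Classical separation needs all pairs of sources to differ. Among $p$ stable first-order filters, two are within $2/(p-1)$ of each other, which about $\log p$ samples cannot resolve.

ii) A recovered source must be assigned to a node. Doing so through the whole unmixing matrix is not possible when that matrix is only partly resolved.

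iii) Laplacians are nearly singular. On a path grounded at one end, independent unit injections produce potentials with variance of order $p^3$.

The sign pattern of a Laplacian resolves the first two obstacles, and its locality resolves the third.

### 1.1 Main contributions

*1) Identifiability.* The color of every node is determined by the potentials. Every process in our model is generated by exactly one network in which adjacent nodes have different colors. An edge joining equal colors can always be removed without changing the potentials (Theorem 1). No sparsity, genericity or faithfulness is assumed.

*2) Exact recovery at any condition number.* We recover the directed edge set from order $d\log(np)/(\beta\gamma)^2$ samples, however close $L^*$ is to singular. A version based on linear programs replaces $d$ by a measure of the flow variance (Theorem 2). In undirected networks the guarantee is local, so badly colored edges affect only nearby nodes (Corollary 1).

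*3) Optimality.* Every estimator needs order $\log p/(\beta\gamma)^2$ samples, even if it is told the colors (Theorem 3). This gives the minimax sample complexity for networks with bounded degree or bounded flows.

### 1.2 Related work

#### 1.2.1 Conservation laws and power networks

The high-dimensional results of [1, 2] use known injection statistics. Deka et al. [3] do not need the injection variances, but their exact recovery theorem assumes uncorrelated injections and an undirected graph without triangles. Doddi et al. [4] allow unknown WSS inputs that are uncorrelated across nodes. They use phase shifts created by the dynamics of the network, which a static balance equation lacks. Shafipour et al. [5] infer directed graphs from several input processes, given prior information about those inputs.

#### 1.2.2 Blind source separation

Second-order separation [6, 7] identifies a mixing matrix when the sources are uncorrelated and their spectra are pairwise non-proportional. It is the origin of our use of color. We require a difference only across edges, allow correlated sources, and work with $n\ll p$.

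#### 1.2.3 Cyclic structural equation models

The closest result is BackShift [8], which identifies cyclic models with hidden confounding from several environments. Its identifiability condition again concerns all pairs of variables. The high-dimensional rates of [9] use interventions. The method of [10] handles hidden confounding in high dimensions by estimating a causal order. Our moment conditions are Sargan's instrumental variable conditions for autocorrelated errors [11], and we impose them in the manner of the Dantzig selector [12].

#### 1.2.4 Learning without condition numbers

Misra et al. [13] learn Gaussian graphical models at any condition number by searching over small supports, and we borrow this device. Kelner et al. [14] give efficient methods for walk-summable models. These works estimate a precision matrix. With unknown correlated injections, the precision matrix of $Y_t$ does not determine $L^*$.

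*Notation.* For vectors, sequences and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. For a matrix $A$, $\|A\|_2$ is the operator norm and $\nu_A$ the largest absolute row sum. The standard basis is $e_1,\dots,e_p$. For a zero-mean WSS process $X$, we write $\Phi_X(s)=\mathbb E[X_tX_{t-s}^{\mathsf T}]$, $f_X$ for its spectral density, and $\|u\|_X=(u^{\mathsf T}\Phi_X(0)u)^{1/2}$. Throughout, $n,p\ge2$.

**Organization of the paper.** Section 2 gives the model. Section 3 defines the estimator and states the results. Section 4 gives examples, Section 5 discusses neighboring problems, and Section 6 concludes. The appendices contain all proofs.

## 2 Preliminaries and Problem Setup

Suppose the net flow from $i$ to $j$ is $c_{ij}Y_i-c_{ji}Y_j$, with $c_{ij}\ge0$. Undirected networks have $c_{ij}=c_{ji}$. As in [1], the balance equation is made invertible by grounding reference nodes or adding shunts. Then $L^*$ is a *nonsingular M-matrix*: its off-diagonal entries are nonpositive and its inverse is entrywise nonnegative. We allow any such matrix.

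Multiplying row $i$ of $L^*$ and the injection $X_{t,i}$ by the same positive number leaves $Y_t$ unchanged. We therefore normalize
$$L^*=I-W,\qquad W\ge0,\qquad W_{ii}=0 .$$
In a connected undirected network this loses only one overall scale, since the original diagonal entries $D_i$ satisfy $D_iW_{ij}=D_jW_{ji}$.

The edge set is $E=\{(i,j):W_{ij}>0\}$. We write $\ell_i^*=L^{*\mathsf T}e_i$ for row $i$, so that $X_{t,i}=\ell_i^{*\mathsf T}Y_t$.

### 2.1 Structure learning problem

Fix an order $q\in\{1,2,\dots,\infty\}$, a lag $m\ge0$ and a constant $K\ge2$. A *filter* is an absolutely summable real sequence $(a(r))_{1\le r\le q}$. The injections are zero-mean and WSS with $\Phi_X(0)\succ0$, and they satisfy two assumptions.

**[A1] Own memory.** Each node $i$ has a filter $a_i$, its *color*, with $\sum_r r|a_i(r)|\le K$, such that
$$\xi_{t,i}=X_{t,i}-\sum_r a_i(r)X_{t-r,i}$$
is uncorrelated with $X_{t-s}$ for all $s>m$.

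**[A2] Persistent excitation.** For each node $k$ and each $r\le q$ there is a variable
$$\zeta_{k,r}=\sum_{s>m}\sum_j c_{s,j}X_{t-s,j},\qquad \sum_{s,j}|c_{s,j}|\le K,$$
such that $\operatorname{Cov}(X_{t-r',j},\zeta_{k,r})=\mathbf 1\{j=k,\ r'=r\}$ for all $j$ and all $1\le r'\le q$.

Assumption [A1] allows the residuals $\xi_t$ to be correlated across nodes and over $m$ time steps. Assumption [A2] says that a matrix of lagged covariances has a bounded right inverse. It plays the role of the row norm of the inverse injection spectrum in [1]. Neither assumption involves the network, and Section 4 verifies both for standard models.

The task is to recover $E$ and $W$ without knowing the colors or any covariance of $X_t$.

### 2.2 Moment conditions

For $\ell,v\in\mathbb R^p$ and a filter $b$, define
$$M_s(\ell,b,v)=\ell^{\mathsf T}\Big[\Phi_Y(s)-\sum_r b(r)\Phi_Y(s-r)\Big]v. \tag{1}$$
This is the covariance between $v^{\mathsf T}Y_{t-s}$ and the residual left by applying the filter $b$ to $\ell^{\mathsf T}Y_t$.

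**Lemma 1.** *Assume [A1] and [A2]. Then $M_s(\ell_i^*,a_i,v)=0$ for all $i$, $v$ and $s>m$. Moreover, for every $\ell$ and $b$, the vector $u$ defined by $\ell=L^{*\mathsf T}u$ satisfies*
$$|u_k|\,\|a_k-b\|_\infty\le K\sup_{s>m,\ j}|M_s(\ell,b,\ell_j^*)|\qquad\text{for all }k. \tag{2}$$

Since $\ell^{\mathsf T}Y_t=u^{\mathsf T}X_t$, a combination of potentials satisfies the moment conditions for $b$ only if it is made of injections of color $b$.

## 3 Identifiability and Statistical Guarantees

Let
$$\widehat\Phi_Y(s)=\frac1n\sum_{t:\ 1\le t,\,t-s\le n}Y_tY_{t-s}^{\mathsf T},\qquad \|v\|_n^2=v^{\mathsf T}\widehat\Phi_Y(0)v,\qquad \eta=\sqrt{\frac{\log(np)}n}.$$
Let $\widehat M_s$ be (1) with $\widehat\Phi_Y$ in place of $\Phi_Y$.

**Trial colors.** Put $\bar q=\min\{q,\lceil2K/\eta\rceil\}$. Let $\mathcal B$ be the finite set of filters with $\|b\|_1\le K$ that vanish beyond lag $\bar q$ and whose entries are integer multiples of $\eta/(2\bar q)$.

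**Trial rows.** We use one of two search sets. If $d\ge1$ bounds the number of edges leaving any node, set
$$\mathcal S_0=\{v:\ v\text{ has at most }d+1\text{ nonzero entries and }\|v\|_n^2\le2K\}.$$
Alternatively, let $\sigma\ge1$ bound the total standard deviation of the flows at any node, including the flow to ground:
$$\Big|1-\sum_jW_{ij}\Big|\,\|e_i\|_Y+\sum_jW_{ij}\|e_i-e_j\|_Y\le\sigma\qquad\text{for all }i. \tag{3}$$
With $\mathcal D=\{e_j\}\cup\{e_j-e_k:j<k\}$, set
$$\mathcal S_1=\Big\{\sum_{g\in\mathcal D}c_g\,g:\ \sum_{g\in\mathcal D}|c_g|\,\|g\|_n\le2\sigma\Big\}.$$

Fix $\mathcal S\in\{\mathcal S_0,\mathcal S_1\}$ and a threshold $\tau$. A pair $(\ell,b)\in\mathcal S\times\mathcal B$ *passes* if
$$|\widehat M_s(\ell,b,v)|\le\tau\qquad\text{for all }v\in\mathcal S\text{ and }s>m. \tag{4}$$

**The estimator.** Each node keeps a list of possible colors, and the lists are pruned in $R$ rounds. Fix $\gamma>0$ and start from $\mathcal B_i^0=\mathcal B$. At stage $h$, let
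$$Z^h(b)=\{k:\ \|b'-b\|_\infty\le3\gamma/4\ \text{ for all }b'\in\mathcal B_k^h\}.$$
These are the nodes already known to have a color near $b$. A pair $(\ell,b)$ is *admissible for $i$ at stage $h$* if it passes, $b\in\mathcal B_i^h$, and
$$\ell=e_i-w,\qquad w\ge0,\qquad w_k=0\ \text{ for }k\in Z^h(b)\cup\{i\}. \tag{5}$$
The next list $\mathcal B_i^{h+1}$ consists of the colors that occur in such pairs. The output is $\widehat L=I-\widehat W$, where
$$\widehat W_{ij}=\inf\{w_j:\ (e_i-w,b)\text{ is admissible for }i\text{ at stage }R\text{ for some }b\}. \tag{6}$$
If no pair is admissible, we put $\widehat W_{ij}=0$.

**Remark 1 (Computation).** Only the lags $s<n+\bar q$ matter in (4). For $\mathcal S_1$, condition (4) says that $2\sigma|\widehat M_s(\ell,b,g)|\le\tau\|g\|_n$ for all $g\in\mathcal D$. So for $R\le p$ the estimator solves at most $2p^2|\mathcal B|$ linear programs of size polynomial in $p$ and $n$. For $\mathcal S_0$, one enumerates supports and solves second-order cone programs, at an extra factor $p^{O(d)}$. For fixed $q$ and $K$ we have $|\mathcal B|=O(n^{q/2})$. For $q=\infty$, the size of $\mathcal B$ depends only on $K$ and the accuracy $\eta$.

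### 3.1 Statement of main results

#### 3.1.1 Identifiability

Fix $q$ and $m$. A *representation* of a process $Y$ is a nonsingular M-matrix $L$ with unit diagonal, together with colors $a_1,\dots,a_p$, such that $LY_t$ satisfies [A1] and [A2] for some finite $K$. It is *proper* if $a_i\ne a_j$ on every edge.

**Theorem 1.** *Let $(L,a)$ be a representation of $Y$.*

*(a) All representations of $Y$ assign the same color to each node.*

*(b) The process $Y$ has exactly one proper representation. Its matrix is $L^\circ=TL$, where $T$ is block diagonal with one block $(L_{VV})^{-1}$ for each color class $V$.*

*(c) If the coordinates of $LY_t$ are uncorrelated, then $(L,a)$ is proper if and only if the coordinates of $L^\circ Y_t$ are uncorrelated.*

Representations depend only on the autocovariances of $Y$. Thus a properly colored network is determined by the spectrum of its potentials. Conversely, an edge joining equal colors is absent from $L^\circ$, so no amount of data can establish it within this model. By part (c), for uncorrelated injections properness can itself be read off the potentials.

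#### 3.1.2 Sample complexity

We need two further assumptions.

**[A3] Temporal regularity and tails.** For all $i$, $\omega$, $u$, $u'$ and $s\neq0$,
$$\operatorname{Var}X_{t,i}\le K,\qquad 2\pi f_X(\omega)\preceq K\Phi_X(0),\qquad |u^{\mathsf T}\Phi_X(s)u'|\le\frac K{|s|}\|u\|_X\|u'\|_X .$$
Also $X_t=\sum_{l\in\mathbb Z}A_l\epsilon_{t-l}$, where all coordinates of all $\epsilon_t$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. Gaussian injections have such a representation.

**[A4] Separation.** There are $\beta,\gamma\in(0,1]$ such that:

(i) $W_{ij}\ge\beta$ for every edge $(i,j)$;

(ii) $\|a_i-a_j\|_\infty\ge\gamma$ for every edge $(i,j)$;

(iii) every directed cycle contains a node with at least two outgoing edges.

Condition (iii) holds for all acyclic graphs and for all strongly connected graphs other than a single cycle. For undirected graphs it excludes only components with exactly two nodes.

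Let $\kappa=1+\max_j\sum_iW_{ij}$ be the largest absolute column sum of $L^*$. In an undirected network whose diagonal entries $D_i$ lie within a factor $c$ of each other, $\kappa\le1+c$.

**Theorem 2.** *Assume [A1]–[A4]. There is a constant $C$, depending only on $K$, with the following property. Take $(\mathcal S,\Lambda)$ to be either $(\mathcal S_0,d)$ or $(\mathcal S_1,\sigma^2)$, and set*
$$\delta=C\sqrt{\frac{\Lambda\log(np)}n},\qquad \tau=3K\delta,\qquad R=p .$$
*If*
$$n\ \ge\ (50CK^2)^2\,\kappa^6\,\frac{\Lambda\log(np)}{\beta^2\gamma^2}, \tag{7}$$
*then with probability at least $1-1/(np)$:*

*(a) $\widehat W_{ij}>0$ if and only if $(i,j)\in E$;*

*(b) $\|\widehat L-L^*\|_\infty\le10K^2\kappa^2\delta/\gamma$;*

*(c) every list $\mathcal B_i^R$ is nonempty, and its members satisfy $\|b-a_i\|_\infty\le10K^2\delta$.*

With $\mathcal S_0$, nothing in the theorem depends on $(L^*)^{-1}$. It covers long radial feeders, meshed grids with a single reference node, and arbitrarily small shunts. With $\mathcal S_1$, the degree does not appear.

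For comparison, the error bound of [1] is at best of order $(\log p/n)^{1/3}$ for dependent data, because of the bias of the smoothed periodogram. Part (b) has the square-root rate. When $\beta\asymp1/d$ and $K,\kappa,\sigma,\gamma$ are constants, (7) asks for order $d^2\log p$ samples, against $d^3\log p$ in [1].

In a large network, a few pairs of neighbors may have similar colors by chance. Their effect stays local.

**Corollary 1.** *Let the network be undirected, and assume the hypotheses of Theorem 2 except [A4](ii). Run the estimator with $R=2$. Call a node $i$ covered if every edge with an endpoint within distance $6$ of $i$ satisfies [A4](ii). With probability at least $1-1/(np)$, conclusions (a) and (b) hold in the row of every covered node.*

For example, suppose that $q=1$, $d\ge2$, and the colors are drawn independently from a density bounded by $B$. Each edge fails [A4](ii) with probability at most $2B\gamma$. The expected fraction of uncovered nodes is then at most $4Bd^7\gamma$, whatever the value of $p$.

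#### 3.1.3 A lower bound

**Theorem 3.** *Let $p\ge6$ and $0<\beta,\gamma\le1/4$. There is a family of undirected networks with Gaussian injections and a common coloring, satisfying [A1]–[A4] with $q=1$, $m=0$, $K=7$, $\kappa\le3/2$, $d=2$ and $\sigma=3$, on which every estimator $\widehat E$ has*
$$\max\ \mathbb P(\widehat E\ne E)\ \ge\ 1-\frac{11n\beta^2\gamma^2+1}{\log\lfloor p/3\rfloor}.$$

Fix bounds on $K$, $\kappa$ and either $d$ or $\sigma$ that are at least these values, and let $1/(\beta\gamma)$ be at most polynomial in $p$. Theorems 2 and 3 then show that the minimax sample complexity of exact recovery is
$$\Theta\!\left(\frac{\log p}{\beta^2\gamma^2}\right).$$

### 3.2 Outline of technical analysis for main results

By Lemma 1, a passing vector $\ell=L^{*\mathsf T}u$ has $u_k\approx0$ outside the set $V$ of nodes with color near $b$. This set may contain a constant fraction of all nodes, and source separation alone can go no further.

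However, $V$ contains no edge, so $L^*_{VV}=I$. Hence $u$ nearly agrees with $\ell$ on $V$. We can therefore read off $u$ from $\ell$ without inverting $L^*$, which is why the condition number disappears.

Signs then assign colors to nodes. If $\ell$ has the form (5) and $i\notin V$, then $\ell$ is nearly a nonpositive combination of rows indexed by $V$. Such a combination is positive at every out-neighbor of the nodes it uses, whereas $\ell$ is positive only at $i$. So it can only use nodes whose sole out-neighbor is $i$. Pruning excludes those nodes.

### 3.3 Supporting lemmata

The only probabilistic step is the following.

**Lemma 2 (Search sets).** *Assume [A3]. There is $C=C(K)$ such that, if $\delta=C\sqrt\Lambda\,\eta\le1$, the following hold with probability at least $1-1/(np)$:*

*(S1) $\ell_k^*\in\mathcal S$ for all $k$;*

*(S2) $|v^{\mathsf T}(\widehat\Phi_Y(s)-\Phi_Y(s))\ell_k^*|\le\delta$ for all $v\in\mathcal S$, all $k$ and all $s\in\mathbb Z$;*

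*(S3) $\eta\|v\|_Y\le\delta$ for all $v\in\mathcal S$.*

**Lemma 3 (Passing pairs).** *Assume [A1]–[A3] and (S1)–(S3). Let $\tau=3K\delta$ and $\Delta=5K^2\delta$. Then:*

*(P1) for each $i$ there is $b_i\in\mathcal B$ such that $(\ell_i^*,b_i)$ passes;*

*(P2) if $(\ell,b)$ passes and $\ell=L^{*\mathsf T}u$, then $|u_k|\,\|a_k-b\|_\infty\le\Delta$ for all $k$.*

From now on, put $\rho=2\kappa^2\Delta/\gamma$.

**Lemma 4 (Local inversion).** *Assume [A4](ii) and (P2). Let $(\ell,b)$ pass, with $\ell=L^{*\mathsf T}u$. Let $V=\{k:\|a_k-b\|_\infty<\gamma/2\}$, and let $\ell_V$ be $\ell$ with its entries outside $V$ set to zero. Then*
$$\|u-\ell_V\|_\infty\le\frac{2\kappa\Delta}\gamma,\qquad \|\ell-L^{*\mathsf T}\ell_V\|_\infty\le\rho. \tag{8}$$

**Lemma 5 (Pruning).** *Assume [A4], (P1), (P2) and $\Delta\le\beta\gamma/(10\kappa^3)$. With $R=p$, every list $\mathcal B_i^R$ is nonempty and lies within $\ell_\infty$-distance $2\Delta$ of $a_i$, and*
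$$W_{ij}-\rho\le\widehat W_{ij}\le W_{ij}\qquad\text{for all }i,j. \tag{9}$$

## 4 Examples

### 4.1 Injection processes

*(i) Autoregressions with correlated innovations.* Let $X_{t,i}=\sum_ra_i(r)X_{t-r,i}+\xi_{t,i}$, where $\xi_t$ is Gaussian white noise with unknown covariance $\Sigma$. Put $\alpha_i(z)=1-\sum_ra_i(r)z^r$. Suppose that
$$\sum_rr|a_i(r)|,\qquad \sup_{|z|\le1}|\alpha_i(z)|^{-1},\qquad \|\Sigma\|_2,\qquad \nu_{\Sigma^{-1}}$$
are all at most $K_0$. With $q=\infty$ and diagonal $\Sigma$, spectral factorization shows that this includes independent Gaussian injections with any sufficiently smooth positive spectra.

*(ii) A private component under arbitrary interference.* Let $X_t=U_t+N_t$, with $U$ and $N$ independent stationary Gaussian processes. The coordinates of $U$ are independent first-order autoregressions, with $K_0^{-1}\le|a_i|\le1-K_0^{-1}$ and variances in $[K_0^{-1},K_0]$. The process $N$ has coordinate variances at most $K_0$ and satisfies $\Phi_N(s)=0$ for $|s|\ge m$, where $m\ge1$.

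The cross-correlations of $N$ are unrestricted, so it may contain shocks shared by all nodes. White measurement noise $N'_t$ is also covered, since observing $Y_t+N_t'$ amounts to adding $L^*N'_t$ to the injections.

**Lemma 6.** *Example (i) satisfies [A1]–[A3] with $m=0$ and $K$ depending only on $K_0$. Example (ii) satisfies them with $q=1$ and $K$ depending only on $K_0$ and $m$.*

### 4.2 Networks with small flows

If the rows of $W$ sum to at most one, then (3) holds with $\sigma=2\sqrt K\,\nu_{(L^*)^{-1}}$. So $\sigma$ is controlled by a quantity that [1] treats as a constant.

It can be far smaller. Let $W=(1-\mu)P$, where $P$ is the random walk matrix of a connected regular undirected graph and $0<\mu\le1/2$ is a shunt. Suppose that $\|\Phi_X(0)\|_2=O(1)$. Then (3) holds with
$$\sigma=O\Big(1+\max_{(i,j)\in E}\|(L^*)^{-1}(e_i-e_j)\|_2\Big).$$
On expanders this is $O(1)$. On a torus $\mathbb Z_N^D$, Fourier expansion bounds the squared norm by a constant times $p^{-1}\sum_{\omega\ne0}|\omega|^{-2}$. Hence $\sigma^2=O(\log p)$ for $D=2$ and $\sigma=O(1)$ for each fixed $D\ge3$. These bounds are uniform in $\mu$, although $\nu_{(L^*)^{-1}}=1/\mu$.

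## 5 Parallels with other structure learning problems

*1) Structural equation models.* The balance equation is the linear model $Y_t=WY_t+X_t$. Theorem 2 learns such a model with nonnegative coefficients from one observational time series, allowing feedback loops and hidden confounding. The sample size is logarithmic in the number of variables.

*2) Blind source separation.* When the unmixing matrix is an M-matrix, Theorem 1 replaces pairwise distinctness of the spectra by a proper coloring of its graph. Two spectra suffice for any bipartite network.

*3) Graph signal processing.* The potentials are the output of the graph filter $(I-W)^{-1}$. Our results identify a directed shift operator $W$ when the input covariance is unknown.

## 6 Conclusion and Future Work

A conservation-law network can be learned from its potentials without knowing the injection spectrum, provided that neighboring injections differ in color. Symmetry, incoherence and good conditioning are unnecessary. The sample size is optimal when the degree or the flows are bounded.

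The results do not replace those of [1] when all nodes share one color. In that case Theorem 1 gives $L^\circ=I$, and some side information is unavoidable. Our estimator also takes bounds on $K$, $\gamma$ and $d$ or $\sigma$ as inputs, and we have not tested it numerically.

Three questions remain open. Is the factor $d$ in (7) necessary when flows are large? Can the $p^{O(d)}$ search be avoided in that case? Can the method handle unmetered nodes, which give several observed injections a common component with infinite memory?

## Appendix A: Proofs of all technical results

### Proof of Lemma 1

The quantity $M_s(\ell,b,v)$ is the covariance of $v^{\mathsf T}Y_{t-s}$ with
$$\ell^{\mathsf T}Y_t-\sum_rb(r)\ell^{\mathsf T}Y_{t-r}
=u^{\mathsf T}\xi_t+\sum_{k,r}u_k\big(a_k(r)-b(r)\big)X_{t-r,k}. \tag{10}$$
All series here converge absolutely in $L^2$. For $(\ell,b)=(\ell_i^*,a_i)$, the variable (10) equals $\xi_{t,i}$. Since $Y_{t-s}$ is a linear function of $X_{t-s}$, the first claim follows from [A1].

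By [A1] and [A2], the covariance of (10) with $\zeta_{k,r}$ is $u_k(a_k(r)-b(r))$. Expanding $\zeta_{k,r}$ shows that the same covariance is $\sum_{s>m}\sum_jc_{s,j}M_s(\ell,b,\ell_j^*)$. The bound $\sum|c_{s,j}|\le K$ gives (2). ∎

### Proof of Theorem 1

We use two standard facts [15, Ch. 6]. Principal submatrices of a nonsingular M-matrix are nonsingular M-matrices. A matrix with nonpositive off-diagonal entries is a nonsingular M-matrix if it maps some positive vector to a positive vector.

(a) Let $(L',a')$ be another representation and put $S=L'L^{-1}$. Apply Lemma 1 to $(L,a)$, with $\ell$ equal to row $i$ of $L'$ and $b=a_i'$. Then $u$ is row $i$ of $S$. The right side of (2) vanishes, by [A1] for $(L',a')$. So $S_{ik}=0$ unless $a_i'=a_k$.

For a color $c$, let $I_c$ and $I'_c$ be the diagonal projections onto the nodes of color $c$ in the two representations. We have shown that $I_c'S=SI_c$. Therefore
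$$P_c:=L^{-1}I_cL=(L')^{-1}I_c'L'.$$
If $a_j\ne c$, then
$$(P_c)_{jj}=\sum_{k:\,a_k=c}(L^{-1})_{jk}L_{kj}\le0,$$
because $L^{-1}\ge0$ and each $L_{kj}$ in the sum is off-diagonal. (The summands are entries of the relative gain array of control theory [16].) Since $\sum_cP_c=I$, the color $a_j$ is the unique $c$ with $(P_c)_{jj}>0$. The same description holds for $a'_j$, so $a'_j=a_j$.

(b) By (a), $S$ is block diagonal along the color classes. Hence $L'_{VV}=S_{VV}L_{VV}$ for each class $V$. If $L'$ is proper, then $L'_{VV}=I$, which forces $S=T$. This proves uniqueness.

For existence, note that $T\ge0$. The diagonal blocks of $L^\circ=TL$ are identity matrices, and its other blocks $(L_{VV})^{-1}L_{VV'}$ are nonpositive. The vector $x=L^{-1}\mathbf 1$ is positive, and $L^\circ x=T\mathbf 1$ is positive. So $L^\circ$ is a nonsingular M-matrix with unit diagonal and no edge inside a class.

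With $X_t=LY_t$, the new injections are $TX_t$. They satisfy [A1] with the same colors and residuals $T\xi_t$, because $T$ mixes only nodes of equal color. They satisfy [A2], for some finite constant, with the variables $\sum_j(T^{-1})_{jk}\zeta_{j,r}$.

(c) If $(L,a)$ is proper, then $L^\circ=L$. Otherwise some edge $(i,j)$ lies inside a class $V$. Write $L=I-W$. From $T_{VV}=I+W_{VV}T_{VV}$ and $T\ge0$ we get $T_{VV}\ge I+W_{VV}$, so $T_{ij}>0$ and $T_{jj}>0$. Hence
$$\operatorname{Cov}\big((TX_t)_i,(TX_t)_j\big)=\sum_kT_{ik}T_{jk}\operatorname{Var}X_{t,k}>0. \qquad∎$$

### Proof of Lemma 3

Both $\Phi_Y$ and $\widehat\Phi_Y$ satisfy $\Phi(-s)=\Phi(s)^{\mathsf T}$, so (S2) also holds with the two vectors exchanged. Suppose that $b\in\mathcal B$, that one of $\ell,v$ is a row of $L^*$, and that the other lies in $\mathcal S$. Then
$$|\widehat M_s(\ell,b,v)-M_s(\ell,b,v)|\le(1+\|b\|_1)\delta\le2K\delta. \tag{11}$$

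For (P1), obtain $b_i$ by truncating $a_i$ at lag $\bar q$ and rounding its entries toward zero onto the grid. If truncation changes $a_i$, it costs at most $K/\bar q\le\eta/2$ in $\ell_1$-norm. Rounding costs at most $\eta/2$. Thus $b_i\in\mathcal B$ and $\|a_i-b_i\|_1\le\eta$. For $v\in\mathcal S$ and $s>m$, formula (10), the Cauchy–Schwarz inequality and (S3) give
$$|M_s(\ell_i^*,b_i,v)|\le\eta\sqrt K\,\|v\|_Y\le K\delta .$$
By (S1) and (11), the pair $(\ell_i^*,b_i)$ passes.

For (P2), take $v=\ell_j^*$ in (4), as (S1) permits. By (11), $|M_s(\ell,b,\ell_j^*)|\le5K\delta$ for all $j$ and $s>m$. Now apply (2). ∎

### Proof of Lemma 4

If $k\notin V$, then (P2) gives $|u_k|\le2\Delta/\gamma$. If $k\in V$, then every $j$ with $W_{jk}>0$ lies outside $V$, by [A4](ii) and the triangle inequality. Since $\ell_k=u_k-\sum_jW_{jk}u_j$, we get
$$|u_k-\ell_k|\le(\kappa-1)\frac{2\Delta}{\gamma}.$$
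This proves the first bound. The second follows from $\ell-L^{*\mathsf T}\ell_V=L^{*\mathsf T}(u-\ell_V)$, because the absolute row sums of $L^{*\mathsf T}$ are at most $\kappa$. ∎

### Proof of Lemma 5

The hypothesis on $\Delta$ gives
$$\Delta\le\gamma/10,\qquad 2\kappa\Delta/\gamma\le1/5,\qquad \kappa\rho\le\beta/5 .$$

*Step 1: true pairs are never pruned.* Applying (P2) to $(\ell_i^*,b_i)$ gives $\|b_i-a_i\|_\infty\le\Delta$. Suppose that $b_j\in\mathcal B_j^h$ for all $j$, as is the case at $h=0$. For each edge $(i,j)$,
$$\|b_j-b_i\|_\infty\ge\gamma-2\Delta>3\gamma/4,$$
so $j\notin Z^h(b_i)$. Hence $(\ell_i^*,b_i)$ is admissible for $i$ at stage $h$, and $b_i\in\mathcal B_i^{h+1}$. By induction this holds at every stage. In particular, the lists are nonempty and $\widehat W_{ij}\le W_{ij}$.

*Step 2: false colors are pruned.* Call $k$ *settled* at stage $h$ if all of $\mathcal B_k^h$ lies within $2\Delta$ of $a_k$. Since $2\Delta+\gamma/2\le3\gamma/4$,
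$$k\text{ settled at stage }h\ \text{ and }\ \|a_k-b\|_\infty<\gamma/2\quad\Longrightarrow\quad k\in Z^h(b). \tag{12}$$
Say that $k$ *follows* $i$ if $(k,i)$ is the only edge leaving $k$. We claim that if all followers of $i$ are settled at stage $h$, then $i$ is settled at stage $h+1$.

Let $(\ell,b)$ be admissible for $i$ at stage $h$, with $\ell=e_i-w$. Define $u$ and $V$ as in Lemma 4, and suppose that $i\notin V$. For $j\notin V$ we then have
$$(L^{*\mathsf T}\ell_V)_j=\sum_{k\in V}W_{kj}w_k .$$
Since $\ell_i=1$ and $\ell_j\le0$ for $j\neq i$, the second bound in (8) yields
$$\sum_{k\in V}W_{ki}w_k\ge1-\rho,\qquad\qquad \sum_{k\in V}W_{kj}w_k\le\rho\quad\text{for }j\notin V\cup\{i\}. \tag{13}$$

Take $k\in V$ with $W_{ki}>0$. If $k$ follows $i$, then $w_k=0$ by (12) and (5). Otherwise there is an edge $(k,j)$ with $j\ne i$. By [A4](ii) we have $j\notin V$, so (13) and [A4](i) give $w_k\le\rho/\beta$. The first inequality in (13) now implies
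$$1\le\rho+(\kappa-1)\rho/\beta\le\kappa\rho/\beta\le1/5,$$
which is false. Hence $i\in V$. The first bound in (8) gives $u_i\ge4/5$, and then (P2) gives $\|a_i-b\|_\infty\le2\Delta$. This proves the claim.

By [A4](iii), the follower relation has no cycle, so a chain of followers has at most $p$ nodes. Nodes without followers are settled at stage $1$. Settled nodes stay settled, because lists only shrink. Induction on the length of the longest chain ending at a node shows that all nodes are settled at stage $p$.

*Step 3: only approximately true rows remain.* Let $(e_i-w,b)$ be admissible for $i$ at stage $p$. Since $i$ is settled, $i\in V$. Every other $k\in V$ has $w_k=0$, by (12). So $\ell_V=e_i$, and (8) gives
$$\|(e_i-w)-\ell_i^*\|_\infty\le\rho .$$
Thus $w_j\ge W_{ij}-\rho$ for all $j$. Taking the infimum in (6) completes the proof of (9). ∎

### Proof of Theorem 2

Take $C$ from Lemma 2, which is proved in Appendix B. Condition (7) says that $\delta\le\beta\gamma/(50K^2\kappa^3)$. In particular $\delta\le1$, so (S1)–(S3) hold with probability at least $1-1/(np)$.

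On this event, Lemma 3 gives (P1) and (P2) with $\Delta=5K^2\delta\le\beta\gamma/(10\kappa^3)$. Lemma 5 then gives (b) and (c). By (9), $\widehat W_{ij}=0$ off $E$, while $\widehat W_{ij}\ge\beta-\rho>0$ on $E$. This is (a). ∎

### Proof of Corollary 1

Lemmas 2 and 3 do not use [A4], so (P1) and (P2) hold with the stated probability. We track where Lemmas 4 and 5 use [A4](ii). Call a node *separated* if all edges at it satisfy that condition.

The first bound in (8) holds at coordinate $k$ if $k$ is separated. The second holds at coordinate $j$ if $j$ and its neighbors are separated.

Step 1 shows that $b_k\in\mathcal B_k^h$ if all nodes within distance $h-1$ of $k$ are separated. So $(\ell_i^*,b_i)$ is admissible at stage $2$ if all nodes within distance $2$ of $i$ are separated. This gives the upper bound in (9) for every covered $i$.

Step 2 for a node $k$ uses (8) only within distance $2$ of $k$. It therefore needs separation only within distance $3$. In an undirected graph satisfying [A4](iii), followers are leaves and have no followers of their own. Hence $k$ is settled at stage $2$ if all nodes within distance $4$ of $k$ are separated.

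For a covered node $i$, all nodes within distance $2$ are thus settled at stage $2$. For each neighbor $j$ of $i$, Step 3 then shows that $\ell_V$ agrees with $e_i$ at $j$ and at all neighbors of $j$. Coordinate $j$ of (8) gives $w_j\ge W_{ij}-\rho$. For a non-neighbor $j$, this inequality is trivial. So (9) holds in row $i$, and (a) and (b) follow as before. ∎

### Proof of Lemma 6

*(i)* Write $\alpha_k(z)=\sum_{l\ge0}\alpha_{k,l}z^l$ and $1/\alpha_k(z)=\sum_{l\ge0}\psi_{k,l}z^l$, with $\psi_{k,l}=0$ for $l<0$. Then $X_{t,k}=\sum_l\psi_{k,l}\xi_{t-l,k}$, so [A1] holds with $m=0$. Define
$$\zeta_{k,r}=\sum_{s=1}^r\alpha_{k,r-s}\,(\Sigma^{-1}\xi_{t-s})_k .$$
For $r'\ge1$,
$$\operatorname{Cov}(X_{t-r',j},\zeta_{k,r})=\mathbf 1\{j=k\}\sum_{s=1}^r\alpha_{k,r-s}\psi_{k,s-r'}=\mathbf 1\{j=k,\ r'=r\}.$$
Written in terms of past injections, $\zeta_{k,r}$ has coefficients of total absolute value at most
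$$\big(1+\max_j\|a_j\|_1\big)^2\,\nu_{\Sigma^{-1}}. \tag{14}$$
This gives [A2].

Next, $2\pi f_X=H\Sigma H^\dagger$ with $H(\omega)=\operatorname{diag}\big(1/\alpha_i(e^{-\mathrm i\omega})\big)$. We have $\|H\|_2\le K_0$ and $\|H'\|_2\le K_0^3$. Hence $\|2\pi f_X\|_2\le K_0^3$, and integration by parts gives $\|\Phi_X(s)\|_2\le2K_0^5/|s|$. Together with $\Phi_X(0)\succeq\Sigma\succeq K_0^{-1}I$, these bounds give [A3].

*(ii)* The residual $X_{t,i}-a_iX_{t-1,i}$ is the innovation of $U$ plus $N_{t,i}-a_iN_{t-1,i}$. It is uncorrelated with $X_{t-s}$ for $s>m$, which is [A1]. Since $\Phi_N(m)=0$,
$$\operatorname{Cov}(X_{t-1,j},X_{t-m-1,k})=\mathbf 1\{j=k\}\,a_k^m\operatorname{Var}U_{t,k}.$$
So [A2] holds with $\zeta_{k,1}=X_{t-m-1,k}/(a_k^m\operatorname{Var}U_{t,k})$.

The process $U$ satisfies the inequalities in [A3] by (i). The process $N$ satisfies them too, because Cauchy–Schwarz gives $2\pi f_N\preceq(2m-1)\Phi_N(0)$ and $|u^{\mathsf T}\Phi_N(s)u'|\le\mathbf 1\{|s|<m\}\|u\|_N\|u'\|_N$. Adding the two sets of bounds gives [A3] for $X$. ∎

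### Proof of Theorem 3

Choose $J=\lfloor p/3\rfloor$ disjoint triples of nodes. Give the middle node of each triple the first-order coefficient $\gamma$, and give all other nodes the coefficient $0$. Let $A$ be the diagonal matrix of these coefficients.

For $1\le h\le J$, let $W_h$ be the symmetric matrix that joins the middle node of triple $h$ to the other two nodes of that triple, with weight $\beta$. Put $L_h=I-W_h$ and $L_0=I$. In model $h$, the injections are the stationary solution of
$$X_t=AX_{t-1}+L_h\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,I)\ \text{i.i.d.}$$
The potentials then satisfy $Y_t=B_hY_{t-1}+\epsilon_t$, where $B_h=L_h^{-1}AL_h$.

We have $B_h-A=L_h^{-1}(W_hA-AW_h)$. The commutator has four nonzero entries, each of magnitude $\beta\gamma$, and $\|L_h^{-1}\|_2\le\nu_{L_h^{-1}}\le2$. Therefore
$$\|B_h-A\|_F\le4\beta\gamma,\qquad \|B_h\|_2\le\tfrac12,\qquad I\preceq\Phi_Y(0)\preceq\tfrac43I .$$

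We check the assumptions. Conditions [A1] and [A4] are immediate, and (14) gives [A2] with constant $(5/4)^2\cdot4<7$. We also have $\operatorname{Var}X_{t,i}\le3$, $2\pi f_Y\preceq4I$ and $\|\Phi_Y(s)\|_2\le\frac43\,2^{-|s|}$. The last two inequalities of [A3] hold for $X$ exactly when they hold for $Y$, so [A3] follows. The stated values of $\kappa$, $d$ and $\sigma$ follow from their definitions.

Let $\mathbb P_h$ be the law of $(Y_1,\dots,Y_n)$ in model $h$. The covariances of $Y_1$ under $\mathbb P_h$ and $\mathbb P_0$ differ only in one $3\times3$ block, where their relative eigenvalues lie in $[3/4,4/3]$. So $Y_1$ contributes at most
$$\tfrac32\max_{3/4\le x\le4/3}(x-1-\log x)<0.1$$
to the Kullback–Leibler divergence. By the chain rule,
$$\mathrm{KL}(\mathbb P_h\|\mathbb P_0)\le0.1+\frac{n-1}2\cdot\frac43\|B_h-A\|_F^2\le0.1+11n\beta^2\gamma^2 .$$

Fano's inequality [17] states that if $J$ laws each have divergence at most $D$ from a common law, then every test among them has average error at least $1-(D+\log2)/\log J$. The $J$ edge sets are distinct and $0.1+\log2<1$, so the theorem follows. ∎

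## Appendix B: Concentration results on the sample autocovariance

We use the Hanson–Wright inequality [18, Thm. 1.1]. If $\epsilon$ has independent centered coordinates with sub-Gaussian norm at most $K$, then for every matrix $Q$ and an absolute constant $c>0$,
$$\mathbb P\big(|\epsilon^{\mathsf T}Q\epsilon-\mathbb E\,\epsilon^{\mathsf T}Q\epsilon|>y\big)\le2\exp\Big(-c\min\Big\{\frac{y^2}{K^4\|Q\|_F^2},\ \frac y{K^2\|Q\|_2}\Big\}\Big).$$
Combining it with a bound on the spectral density follows Basu and Michailidis [19].

**Lemma B.1.** *Assume [A3]. There is $C_1=C_1(K)\ge1$ such that, for fixed $v,v'\in\mathbb R^p$, $s\in\mathbb Z$ and $1\le x\le n$,*
$$|v^{\mathsf T}(\widehat\Phi_Y(s)-\Phi_Y(s))v'|\le C_1\|v\|_Y\|v'\|_Y\sqrt{x/n}$$
*with probability at least $1-2e^{-x}$. For $|s|\ge n$ the bound holds surely.*

*Proof.* The last two inequalities in [A3] are invariant under invertible linear maps, so they hold for $Y$. Normalize $\|v\|_Y=\|v'\|_Y=1$. Since $\mathbb E\widehat\Phi_Y(s)=(1-|s|/n)_+\Phi_Y(s)$, the bias is at most $K/n$. This settles the case $|s|\ge n$, where $\widehat\Phi_Y(s)=0$.

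Write $(v^{\mathsf T}Y_t)_{t=1}^n=F\epsilon$ and $(v'^{\mathsf T}Y_t)_{t=1}^n=F'\epsilon$, where $\epsilon$ lists all the driving variables. The Toeplitz matrix $FF^{\mathsf T}$ has norm at most $\sup_\omega2\pi v^{\mathsf T}f_Y(\omega)v\le K$, and likewise for $F'$.

Now $n\,v^{\mathsf T}\widehat\Phi_Y(s)v'=\epsilon^{\mathsf T}Q\epsilon$ with $Q=F^{\mathsf T}J_sF'$, where $J_s$ is an $n\times n$ shift matrix. Thus $\|Q\|_2\le K$. Since $Q$ has rank at most $n$, also $\|Q\|_F\le K\sqrt n$. Apply the Hanson–Wright inequality with $y$ a sufficiently large absolute multiple of $K^3\sqrt{nx}$.

If $\epsilon$ is infinite, first truncate it. Truncation does not increase these norms, and the truncated quadratic forms converge in $L^1$. ∎

### Proof of Lemma 2

Take $C=16KC_1$.

*The set $\mathcal S_0$.* We may assume that $d\le p-1$. Put $x=10d\log(np)$ and $\theta=C_1\sqrt{x/n}$. The condition $\delta\le1$ gives $\theta\le1/4$, and hence $x\le n$.

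On each coordinate subspace of dimension $d+1$, choose a $1/4$-net of the $\|\cdot\|_Y$-unit sphere with at most $9^{d+1}$ points. The supremum of the absolute value of a linear or quadratic form over the sphere is at most twice its maximum over such a net [20, Ch. 4].

Apply Lemma B.1 to each net point paired with itself at lag $0$, and paired with each $\ell_k^*$ at each lag $|s|<n$. The total failure probability is at most
$$2(9p)^{d+1}(1+2np)e^{-x}\le1/(np).$$
Outside this event, every $v$ with at most $d+1$ nonzero entries satisfies, for all $k$ and $s$,
$$\tfrac12\|v\|_Y^2\le\|v\|_n^2\le\tfrac32\|v\|_Y^2,\qquad |v^{\mathsf T}(\widehat\Phi_Y(s)-\Phi_Y(s))\ell_k^*|\le2\theta\sqrt K\,\|v\|_Y .$$
Here we used $\|\ell_k^*\|_Y^2=\operatorname{Var}X_{t,k}\le K$, which also gives (S1). Every $v\in\mathcal S_0$ has $\|v\|_Y\le2\sqrt K$. Since $4K\theta\le\delta$ and $2\sqrt K\eta\le\delta$, conditions (S2) and (S3) follow.

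*The set $\mathcal S_1$.* Put $x=10\log(np)$ and $\theta=C_1\sqrt{x/n}$. Again $\theta\le1/4$. Apply Lemma B.1 in the same way to the at most $p^2$ vectors of $\mathcal D$. With probability at least $1-1/(np)$, every $g\in\mathcal D$ satisfies, for all $k$ and $s$,
$$\tfrac12\|g\|_Y^2\le\|g\|_n^2\le\tfrac32\|g\|_Y^2,\qquad |g^{\mathsf T}(\widehat\Phi_Y(s)-\Phi_Y(s))\ell_k^*|\le\theta\sqrt K\,\|g\|_Y .$$
The identity
$$\ell_i^*=\Big(1-\sum_jW_{ij}\Big)e_i+\sum_jW_{ij}(e_i-e_j)$$
and (3) give (S1). Every $v\in\mathcal S_1$ can be written as $\sum_gc_gg$ with $\sum_g|c_g|\,\|g\|_Y\le3\sigma$. Since $3\sigma\theta\sqrt K\le\delta$ and $3\sigma\eta\le\delta$, the triangle inequality gives (S2) and (S3). ∎
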